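# Exact minimax estimation of the conditional survival function with multiple covariates and bounded derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract** A conditional survival function is estimated from right censored data under integrated squared error in time and covariates. It is assumed to have a bounded derivative of some integer order in each covariate. The covariates have a positive density on a cube, follow-up is finite, and censoring may depend on the covariates. The design density, the lifetime density and the censoring hazard are Hölder continuous. Three results are proved. First, the normalized minimax risk converges to a constant, given by a variational formula, and one fully data-driven estimator attains it. Second, on every subset of the model the same estimator does asymptotically at least as well as a minimax procedure for an arbitrarily small enlargement of that subset. Third, when the design and censoring laws are known and the lifetime density is bounded below, every linear estimator with asymptotically negligible summands misses the constant by a fixed amount. This covers linear double smoothing with any deterministic bandwidths satisfying the usual conditions.

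**Keywords** Censoring · Double smoothing · Empirical Bayes · Exact minimax constant

**MSC Classification** 62G05, 62G20, 62N02, 62C20

## 1 Introduction.

This paper concerns the smallest mean integrated squared error (MISE) with which a survival function can be estimated given $d\ge1$ covariates. The estimator proposed in Section 2 starts from statistics that are smoothed both in time and in the covariates. It passes them through sines and cosines and combines the results by least squares on held-out data. The nonlinear step lets it learn how the local shapes of the unknown surface are distributed, and then behave like the Bayes rule for that distribution.

The starting point is Theorem 1 of Bagkavos, Guillen and Nielsen (2024), hereafter BGN. It gives a MISE expansion for a doubly smoothed local linear estimator at a fixed law with bounded second derivatives. Their bandwidths lead to the order $n^{-4/(d+4)}$; see their equation (13). Fixed-law asymptotics for the estimator of Beran (1981) and its doubly smoothed version are in Dabrowska (1987) and Peláez et al. (2022). Recent work on conditional distributions gives rates up to constants or logarithms, with censoring (Bladt et al. 2026) and without it (Kunkel et al. 2026).

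Exact constants in the tradition of Pinsker (1980) are known for the conditional density and hazard (Efromovich 2007, 2024) and for vector-valued signals (Matsuda 2022). They concern ellipsoids, where linear filters are optimal. Nonlinear exact minimaxity is known for Besov bodies of wavelet coefficients (Donoho and Johnstone 1998; Zhang 2005), where the problem separates into coordinates. A bound on derivatives does not separate in this way. I know of no published exact minimax constant for the conditional survival function under such a bound.

Theorem 1 below replaces the expansion for one estimator by matching bounds over all estimators, on all subsets of the model at once, up to an arbitrarily small enlargement. Theorem 2 deduces exact constants. Theorem 3 shows that tuning a linear smoother cannot reach them, for known design and censoring laws and a lifetime density bounded below. Compared with BGN, censoring may depend on the covariates, and neither the design density nor the lifetime density needs a derivative. On the other hand, a Hölder continuous censoring hazard is assumed, which BGN do not require.

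Several ideas are borrowed.

- Competing with the Bayes rule for an empirical prior is due to Robbins (1951). The sliding-window form is that of Weissman et al. (2005).
- The aggregation step follows Rigollet and Tsybakov (2007).
- The pseudo-observations are a variant of augmented censoring weighting (Robins and Rotnitzky 1992; Rubin and van der Laan 2007).
- Cutting and pasting under a derivative constraint comes from the theory of Young measures (Kinderlehrer and Pedregal 1991). The square function argument is in the spirit of Dorronsoro (1985).
- Improving linear rules by exploiting boundedness goes back to Sacks and Strawderman (1982); see also Donoho et al. (1990).

Section 2 contains the estimator and the main theorem. Section 3 draws the consequences, Section 4 gives examples and Section 5 concludes. Assumptions, lemmas and proofs are in Section 6.

## 2 Nonlinear conditional survival function estimation.

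### 2.1 Notation and pseudo-observations.

The data are $n$ independent copies of $(X,Y,\delta)$, where $Y=\min(T,U)$ and $\delta=\mathbf 1\{T\le U\}$. The covariate $X$ has density $f$ on $\Omega=[0,1]^d$, and $T$ and $U$ are independent given $X$. Follow-up ends at time 1: the censoring time $U$ has hazard $\mu(t|x)$ on $[0,1)$ and its remaining mass at 1. Put

$$S(t|x)=P(T>t|X=x),\quad q=-\partial_tS,\quad \lambda=q/S,\quad \bar G=e^{-\int_0^t\mu},\quad \pi=fS\bar G .$$

A law $P$ is identified with $(f,\mu,q)$. Let $\mathbb H=L^2[0,1]$, and let $\|\cdot\|$ be the norm of $L^2([0,1]\times\Omega)$. Both inner products are written $\langle\cdot,\cdot\rangle$. As in Section 6.4 of BGN, the error is integrated over time and covariates: $\mathrm{MISE}_P(\check S)=E_P\|\check S-S\|^2$.

For positive integers $s=(s_1,\dots,s_d)$ and $r>0$, set

$$D=(\partial_1^{s_1},\dots,\partial_d^{s_d}),\quad \nu=\sum_j s_j^{-1},\quad \kappa=n^{-1/(2+\nu)},\quad H=H_r=\mathrm{diag}(h_j),\quad h_j=(r\kappa)^{1/s_j}.$$

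Then $n(r\kappa)^2|H|=r^{2+\nu}$. The model $\mathcal P$ is defined by assumptions A1–A3 in Section 6.1. They require Hölder continuity of $f,\mu,q$, positive lower bounds on $f$ and $S$, and $DS(t|x)\in\mathcal C$, where $\mathcal C\subset\mathbb R^d$ is a compact convex neighbourhood of 0. The estimator uses no knowledge of $s$, $\mathcal C$ or any constant in these assumptions.

Let $\ell=\lceil\log n\rceil$ and $m=\lfloor n/\ell^2\rfloor$. Split the sample into $2\ell$ small folds of size $m$ and a main fold of size $N=n-2\ell m\sim n$.

One small fold provides life table pilots. Divide $[0,1)\times\Omega$ into half-open cubes of side $1/K$, where $K=\lceil n^{1/(2d+4)}\rceil$. On a covariate cell, $\tilde f$ is $K^d/m$ times the number of observations in it. On a time–covariate cell, $\tilde\lambda$ is $K$ times the number of deaths divided by the number initially at risk. The pilot $\tilde\mu$ is defined likewise from the censorings. Zero counts in $\tilde f$ and in denominators are replaced by one. Put

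$$\tilde S=e^{-\int_0^t\tilde\lambda},\qquad \tilde\pi=\tilde f\,e^{-\int_0^t(\tilde\lambda+\tilde\mu)},\qquad g=1/(\tilde\pi\tilde S).$$

Given a current estimate $S^\dagger$ with values in $[0,1]$, attach to each observation the curve

$$\zeta(t)=-\tilde S(t)\Big\{\delta\mathbf 1\{Y\le t\}(gS^\dagger)(Y)+(gS^\dagger)(t\wedge Y)-g(0)-\int_0^{t\wedge Y}S^\dagger\,\partial_tg\Big\},\tag{1}$$

all functions being evaluated at its covariate $X$. A fold of size $n'$ yields the signed measure

$$Z(t,dx)=S^\dagger(t|x)\,dx+\frac1{n'}\sum_i\zeta_i(t)\,\mathrm{Dirac}_{X_i}(dx).$$

By Lemma 4, its mean is much closer to $S$ than $S^\dagger$ is.

### 2.2 Boundary adjustment and definition of the estimator.

Time is smoothed by the Bernstein-type operators

$$B_Ju(t)=\sum_{i=1}^J\binom Ji t^i(1-t)^{J-i}\,(J+1)\int_{(i-1/2)/(J+1)}^{(i+1/2)/(J+1)}u .$$

They map $\mathbb H$ into the space $\mathbb E_J$ of polynomials of degree at most $J$ that vanish at 0.

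A *window rule* consists of a trial value of $s$, a scale $r\in2^{\mathbb Z}$ and a rational point $y_0\in\Omega$. It determines $\kappa$ and $H$. Let $a(x)$ be the point nearest to $x-Hy_0$ for which $a(x)+H\Omega\subset\Omega$. This window contains $x$, at the relative position $y(x)=H^{-1}(x-a(x))$, and $y(x)=y_0$ away from the boundary.

Let $Z_x$ be the restriction of $|H|^{-1}Z$ to the window, carried to $\Omega$ by $x'\mapsto H^{-1}(x'-a(x))$. Let $\mathsf Q_0$, with kernel $K_0$, be the orthogonal projection of $L^2(\Omega)$ on the polynomials of degree less than $s_j$ in each $y_j$. Define

$$\hat L(t,x)=\int K_0(y(x),y)\,Z_x(t,dy),\qquad \hat z_{J,\psi}(x)=\frac1{r\kappa}\iint\psi(t,y)\,(B_JZ_x)(t,dy)\,dt .$$

The first is a boundary-adjusted local polynomial estimator. The second is a doubly smoothed statistic. The *features* are

$$\hat L,\qquad B_J\hat L,\qquad p(t,x)\cos\hat z_{J,\psi}(x),\qquad p(t,x)\sin\hat z_{J,\psi}(x),$$

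taken over all window rules, all $J$, all monomials $p$ and all polynomials $\psi$ with rational coefficients. A feature is set to zero if some $h_j>1$. Enumerate this countable list once, independently of $n$.

A *pass* updates $S^\dagger$ using a training fold and a validation fold.

1. Compute the first $\ell$ features from the training fold. Let $(\phi_i)$ be an orthonormal basis of their span $\mathcal V$.
2. Compute $Z$ from the validation fold and form $\sum_i\phi_i\iint\phi_i(t,x)Z(t,dx)\,dt$.
3. Project the result in $L^2$ on the functions that take values in $[0,1]$ and are nonincreasing in $t$.

Start from $S_\circ(t)=1-t/2$ and run $\ell$ passes on fresh folds, training the last pass on the main fold. The output is $\hat S$.

### 2.3 Asymptotic properties of the estimator.

Let $\mathbb X$ be the set of measurable curves $\xi:[0,1]\to\mathcal C$, with the distance induced by

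$$|\xi|_w=\max_j\sup_t\Big|\int_0^t\xi_j\Big|.$$

It is compact. The *profile* of $P$ is $(f,\mu,q,\mathsf Y)$, where $\mathsf Y$ is the law of $(x,DS(\cdot|x))$ for $x$ uniform on $\Omega$. The distance $\rho$ between two profiles is the sum of the three supremum distances and the Wasserstein-1 distance on $\Omega\times\mathbb X$. For $\mathcal F\subset\mathcal P$, put

$$\mathcal F^\varepsilon=\{P\in\mathcal P:\rho(P,\mathcal F)<\varepsilon\}.$$

Laws that are close in $\rho$ thus have nearly the same distribution of derivatives in every fixed region of covariates.

Let $\mathbb H^1$ be the set of absolutely continuous $u$ with $u(0)=0$ and $u'\in\mathbb H$. At the covariate value $x$, the Fisher information for the perturbation $u\in\mathbb H^1$ of $S$, and the Kaplan–Meier covariance kernel, are

$$\mathcal I_{P,x}(u)=f\Big\{\int_0^1\frac{u'^2\bar G}{q}+\int_0^1\frac{u^2\mu\bar G}{S}+\frac{u(1)^2\bar G(1)}{S(1)}\Big\},\qquad \Gamma_{P,x}(t,t')=S(t)S(t')\int_0^{t\wedge t'}\frac\lambda\pi ,\tag{2}$$

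with $0/0=0$. Quadratic forms restricted to $\mathbb E_J\subset\mathbb H$ are identified with operators on $\mathbb E_J$.

For a positive definite form $\mathcal I$ and a prior $\Pi$ on functions $v:\Omega\to\mathbb E_J$, define the normalized Bayes risk

$$b_r(\Pi,\mathcal I)=r^2E\|v-E(v|\mathsf Z)\|^2,\qquad d\mathsf Z(y)=v(y)\,dy+r^{-1-\nu/2}\,\mathcal I^{-1/2}dW(y).\tag{3}$$

Here $v\sim\Pi$, and $W$ is independent standard $\mathbb E_J$-valued white noise on $\Omega$.

A *configuration* consists of the following.

- An integer $J$ and a scale $r>0$.
- A law $P_*\in\mathcal P$ for which $DS_*$ is continuous and the three inequalities in A2 are strict.
- Finitely many disjoint nonempty open sets $\Omega_k\subset\Omega$.
- For each $k$, a finitely supported prior $\Pi_k$ on continuous functions $v:\Omega\to\mathbb E_J$ that vanish near $\partial\Omega$ and satisfy

$$DS_*(t|x)+Dv(t,y)\in\mathcal C\quad\text{for all }x\in\Omega_k\text{ and almost all }(t,y).\tag{4}$$

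Its *value* is $\sum_k\int_{\Omega_k}b_r(\Pi_k,\mathcal I_{P_*,x})\,dx$. Its *profile* consists of $(f_*,\mu_*,q_*)$ and the law of $(x,DS_*(\cdot|x)+Dv(\cdot,y))$. In this law $x$ and $y$ are independent and uniform, $v\sim\Pi_k$ if $x\in\Omega_k$, and $v=0$ otherwise.

Let $R(\mathcal F,\varepsilon)$ be the supremum of the values of the configurations at $\rho$-distance less than $\varepsilon$ from $\mathcal F$.

**Theorem 1** *Under assumptions A1–A3, for every nonempty $\mathcal F\subset\mathcal P$ and every $\varepsilon>0$,*

$$\limsup_{n\to\infty}n^{\frac2{2+\nu}}\sup_{P\in\mathcal F}\mathrm{MISE}_P(\hat S)\ \le\ R(\mathcal F,\varepsilon)\ \le\ \liminf_{n\to\infty}n^{\frac2{2+\nu}}\inf_{\check S}\sup_{P\in\mathcal F^\varepsilon}\mathrm{MISE}_P(\check S).$$

*The infimum is over all estimators, including those that know $\mathcal P$, $\mathcal F$ and $\varepsilon$.*

**Remark 1** No convexity or other structure is asked of $\mathcal F$. Some enlargement is natural in a statement of this generality, since the minimax risk over a single law is zero.

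## 3 Exact constants and the limits of bandwidth selection.

Let $R^*$ be the supremum of the values of all configurations. Put $M=\max_{\xi\in\mathcal C}|\xi|$ and

$$I_s=(2\pi)^{-d}\int_{\mathbb R^d}\{1-|\omega|_s\}_+^2\,d\omega,\qquad |\omega|_s^2=\sum_j\omega_j^{2s_j}.$$

**Theorem 2** *Under assumptions A1–A3 the following hold.*

*(a) The minimax constant exists and $\hat S$ attains it:*

$$\lim_n n^{\frac2{2+\nu}}\sup_{\mathcal P}\mathrm{MISE}_P(\hat S)=\lim_n n^{\frac2{2+\nu}}\inf_{\check S}\sup_{\mathcal P}\mathrm{MISE}_P(\check S)=R^*.$$

*Moreover,*

$$0<R^*\le\sup_{P\in\mathcal P}\int_\Omega\min_{\tau>0}\big\{M^2\tau^2+I_s\tau^{-\nu}\operatorname{tr}\Gamma_{P,x}\big\}\,dx<\infty.\tag{5}$$

*(b) Let $\mathcal G:\mathcal P\to\mathbb R$ be uniformly continuous for $\rho$. For all but countably many $\alpha>\inf\mathcal G$, the two limits in (a) also exist and agree when $\mathcal P$ is replaced by $\{P\in\mathcal P:\mathcal G(P)\le\alpha\}$.*

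*(c) At each fixed $P\in\mathcal P$, $\mathrm{MISE}_P(\hat S)=o(n^{-2/(2+\nu)})$.*

Part (c) is an instance of the superefficiency described by Brown et al. (1997). It is included because the expansion of BGN is stated at a fixed law.

Call a sequence of estimators *linear* if

$$\check S=g_{0,n}+\sum_{i=1}^n g_n(X_i,Y_i,\delta_i),\qquad \sup\|g_n\|=o(n^{-1/2}),$$

where $g_{0,n}$ and $g_n$ are nonrandom and take values in $L^2([0,1]\times\Omega)$.

**Theorem 3** *Assume A1–A3, with a single pair $(f,\mu)$ in A1 and with $q_->0$ in A2. There is a constant $c>0$, depending only on $\mathcal P$, such that every linear sequence satisfies*

$$\liminf_n n^{\frac2{2+\nu}}\sup_{\mathcal P}\mathrm{MISE}_P(\check S)\ge R^*+c .$$

**Remark 2** BGN derive their Theorem 1 for the version $\tilde F_L$ in their Section 6.3, which uses the true design and censoring laws. With bounded, compactly supported kernels, its summands have norm $O(n^{-1}|H|^{-1/2})$. Theorem 3 therefore applies to $1-\tilde F_L$ for all deterministic bandwidths with $n|H|\to\infty$, whatever the time bandwidth and the order of the kernels. It makes no claim about random bandwidths, which are subject to the lower bound $R^*$ of Theorem 2.

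## 4 Examples.

### 4.1 Bounded second derivatives.

Take $s=(2,\dots,2)$ and $\mathcal C=\prod_j[-M_j,M_j]$. The minimax MISE is $\{R^*+o(1)\}n^{-4/(d+4)}$. At each fixed law, $\hat S$ has MISE $o(n^{-4/(d+4)})$, against the order $n^{-4/(d+4)}$ in BGN.

The variance term in (5) is never larger than the leading variance term in their expansion. Indeed, direct integration gives

$$\int_0^t\frac q{\bar G}-\{1-S(t)\}^2-f\,\Gamma(t,t)=\int_0^t\lambda(u)\Big\{S(u)-\frac{S(t)^2}{S(u)}\Big\}\Big\{\frac1{\bar G(u)}-1\Big\}du\ \ge0 .$$

### 4.2 Nonconvex side information.

Let $\Theta(t|x)=\int_0^tS(u|x)\,du$ be the restricted mean survival time. For a continuous function $\Psi$ on $\Omega\times C[0,1]^{1+d}$, put

$$\mathcal G(P)=\int_\Omega\Psi\big(x,S(\cdot|x),D\Theta(\cdot|x)\big)\,dx .$$

The arguments range over a compact set, on which $\Psi$ has a concave modulus of continuity. Applying it to an optimal coupling shows that $\mathcal G$ is uniformly continuous, so Theorem 2(b) applies.

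The choice $\Psi=|\partial_1^{s_1}\Theta(1|x)|^p$ with $0<p<1$ describes spatially sparse effects. For $s=(1,\dots,1)$ one may take for $\Psi$ the distance of $D\Theta(\cdot|x)$ from the set of $d$-tuples of mutually proportional curves. This measures departure from models in which the covariates act through one score, such as proportional hazards and accelerated failure time models. In both cases $\hat S$ is exactly minimax at all but countably many levels, without being told the constraint.

## 5 Conclusions and future work.

Under A1–A3 the conditional survival function has an exact minimax constant, and a single nonlinear estimator attains it. The results are asymptotic. The constant is variational rather than in closed form, and nothing is claimed about the speed of convergence or about finite-sample performance. Numerical evaluation of $R^*$, noninteger smoothness and censoring laws with interior atoms are left open.

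## 6 Technical details.

### 6.1 Assumptions.

Fix $\gamma\in(0,1)$, $L>2$ and $q_-\in[0,1/2)$. Let $[\cdot]_\gamma$ be the Hölder seminorm for the distance $|t-t'|+|x-x'|$. The model $\mathcal P$ consists of all laws of the form described in Section 2.1 that satisfy the following.

**A1.** The pair $(f,\mu)$ belongs to a given nonempty set of pairs with $1/L\le f\le L$, $0\le\mu\le L$ and $[f]_\gamma,[\mu]_\gamma\le L$. This set is otherwise arbitrary.

**A2.** $S(t|x)=1-\int_0^tq(u|x)\,du$, with $[q]_\gamma\le L$, $\min q\ge q_-$ and $\min_xS(1|x)\ge1/L$.

**A3.** The weak derivatives $DS$ exist and $DS(t|x)\in\mathcal C$ almost everywhere.

The function $S_\circ=1-t/2$ satisfies A2 strictly and has $DS_\circ=0$. Constants $C$ depend only on $\mathcal P$ unless stated otherwise.

### 6.2 Auxiliary lemmas.

Write $\int\psi\,d\mathsf M=\delta\psi(Y)-\int_0^Y\psi\lambda$ for the integral against the counting process martingale. Given $X=x$, it has mean zero and variance $f^{-1}\int\psi^2\lambda\pi$. For $u\in\mathbb H^1$ put

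$$\mathrm{sc}_u=-\delta\,u'(Y)/q(Y)+(1-\delta)\,u(Y)/S(Y).$$

If $q>0$, replacing $S$ by $S+u$ multiplies the density of an observation by exactly $1+\mathrm{sc}_u$. This score is conditionally centred, and $fE(\mathrm{sc}_u^2|X=x)=\mathcal I_{P,x}(u)$.

**Lemma 1** *Fix $P$ and $x$, and let $e\in\mathbb H$.*

*(a) $\mathcal I(\Gamma e)=\langle e,\Gamma e\rangle$. If $q>0$, then $\langle e,u\rangle^2\le\langle e,\Gamma e\rangle\,\mathcal I(u)$ for $u\in\mathbb H^1$.*

*(b) Let $A:\mathbb H\to\mathbb E_J$ be bounded and linear, and let $\mathcal J$ be positive definite on $\mathbb E_J$. If $\mathcal J(Au)\le\mathcal I(u)$ on $\mathbb H^1$, then $A\Gamma A^*\le\mathcal J^{-1}$.*

*Proof* If $u=S\int_0^\cdot\psi\lambda$, then $\mathrm{sc}_u=-\int\psi\,d\mathsf M$ almost surely, so $\mathcal I(u)=\int\psi^2\lambda\pi$. When $q>0$, every $u\in\mathbb H^1$ has this form. The function $\Gamma e$ corresponds to $\psi_e(t)=\pi(t)^{-1}\int_t^1eS$. Fubini's theorem gives $\langle e,u\rangle=\int\psi_e\psi\lambda\pi$, and (a) follows.

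For (b), take $e\in\mathbb E_J$ and $u=\Gamma A^*e$. Then

$$\langle e,A\Gamma A^*e\rangle^2=\langle e,Au\rangle^2\le\langle e,\mathcal J^{-1}e\rangle\,\mathcal J(Au)\le\langle e,\mathcal J^{-1}e\rangle\langle e,A\Gamma A^*e\rangle.\qquad\square$$

**Lemma 2** *(a) $B_J$ is a contraction of $\mathbb H$ and, acting coordinatewise, maps $\mathbb X$ into itself. As $J\to\infty$, $B_J\to I$ strongly and $\sup_{\xi\in\mathbb X}|B_J\xi-\xi|_w\to0$.*

*(b) Let $N_t$ be binomial $(J-1,t)$, and let $\Upsilon$ be independent with the symmetric triangular density on $[-1/2,3/2]$. For $u\in\mathbb H^1$,*

$$(B_Ju)'(t)=\frac J{J+1}\,E\,u'\Big(\frac{|N_t+\Upsilon|}{J+1}\Big).$$

*This operation on $u'$ does not increase $[\cdot]_\gamma$, also when $u$ depends on $x$.*

*(c) If $\min q>0$, then $\mathcal I_{P,x}(B_Ju)\le\{1+o(1)\}\mathcal I_{P,x}(u)$ as $J\to\infty$, uniformly in $x$ and $u\in\mathbb H^1$.*

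*Proof* (a) The kernel of $B_J$ is nonnegative, and its integral in either variable is at most one. Since $\mathcal C$ is convex and contains 0, the first two claims follow. Bernstein's argument gives uniform convergence for continuous $u$ with $u(0)=0$, and hence strong convergence. For contractions, strong convergence to $I$ passes to the adjoints. It is uniform on the compact set $\{\mathbf 1_{[0,t]}\}\subset\mathbb H$, which gives the last claim.

(b) Extend $u$ as an odd function, so that the missing coefficient $i=0$ is also a local average. Differentiating the Bernstein polynomial gives the formula. Couple the binomials so that $E|N_t-N_{t'}|=(J-1)|t-t'|$. Jensen's inequality then gives the Hölder bound.

(c) Let $\beta_i$, $0\le i<J$, be the Bernstein basis of degree $J-1$, and let $w=f\bar G/q$. By (b) and Jensen's inequality,

$$\int w\,(B_Ju)'^2\le\sum_i\frac{w_i}{J+1}\,E\,u'\Big(\frac{|i+\Upsilon|}{J+1}\Big)^2,\qquad w_i=J\int w\beta_i=w(i/J)+o(1).$$

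The error is uniform because $J\beta_i$ is a beta density with variance $O(1/J)$. The density of $|i+\Upsilon|/(J+1)$ is supported within $O(1/J)$ of $i/J$, and these densities sum to at most $J+1$. The right side is therefore at most $\int\{w+o(1)\}u'^2$. The other two terms of (2) are handled by $\|B_Ju-u\|_\infty\le CJ^{-1/4}|u'|_{\mathbb H}$, which follows from the $1/2$-Hölder continuity of $u$. Since $\mathcal I_{P,x}(u)\asymp|u'|_{\mathbb H}^2$, (c) follows. $\square$

**Lemma 3** *For a continuous $\Phi$ on $\Omega$ with bounded $D\Phi$, and for $0\le i\le s_j$,*

$$\|\Phi-\mathsf Q_0\Phi\|_\infty\le C\|D\Phi\|_\infty,\qquad \|\partial_j^i\Phi\|_\infty\le C\|\Phi\|_\infty+C\|\Phi\|_\infty^{1-i/s_j}\|D\Phi\|_\infty^{i/s_j}.$$

*Proof* The operator $\mathsf Q_0$ is a product of $d$ one-dimensional projections, each bounded in supremum norm. Telescope the product and use Taylor's formula in each variable. The second bound is the Landau–Kolmogorov inequality on segments parallel to the $j$th axis. $\square$

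Let $\mathsf LS$ denote $\hat L$ computed from $S\,dx$ instead of $Z$. For a window rule with the true $s$, Lemma 3 gives

$$\|\mathsf LS-S\|_\infty\le Cr\kappa.\tag{6}$$

Put $\zeta^0(t)=-S(t)\int_0^t\pi^{-1}d\mathsf M$. Its conditional covariance is $\Gamma_{P,x}/f(x)$.

**Lemma 4** *There are $\beta>0$ and an event of probability $1-O(1/n)$, determined by the pilot fold, on which the following hold, conditionally on that fold and uniformly over $\mathcal P$.*

*(a) Given $S^\dagger$, we have $|\zeta|\le C$ and $EZ=(S+\mathrm{rem})\,dx$, where*

$$\|\mathrm{rem}\|\le Cn^{-\beta}\|S^\dagger-S\|,\qquad E|\zeta-\zeta^0|_{\mathbb H}^2\le Cn^{-2\beta}+C\|S^\dagger-S\|^2.$$

*(b) Given $S^\dagger$, for a window rule with the true $s$, a fold of size $n'$ and an operator $A'$ on $\mathbb H$ of norm at most 2,*

$$E\|A'(\hat L-\mathsf LS)\|^2\le C\|\mathrm{rem}\|^2+\frac{C\,E|A'\zeta|^2_{\mathbb H}}{n'|H|}.$$

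*(c) In the last pass, $E\|S^\dagger-S\|^2\le C\ell^2\kappa^2$, $E\|\mathrm{rem}\|^2=o(\kappa^2)$, and*

$$E\|\hat S-S\|^2\le E\operatorname{dist}^2(S,\mathcal V)+o(\kappa^2).$$

*Proof* By Hoeffding's inequality, all $O(K^{d+1})$ relative frequencies in the pilots are within $K^{-d-3/2}$ of their means, except with probability $O(K^{d+1})\exp(-2mK^{-2d-3})=O(1/n)$. On this event the uniform errors of $\tilde f,\tilde\lambda,\tilde\mu$ are $O(K^{-\gamma}+K^{-1/2})=O(n^{-\beta})$.

(a) Boundedness is clear from (1). If $S^\dagger=S$, integration by parts turns (1) into $-\tilde S(t)\int_0^tgS\,d\mathsf M$. This is conditionally centred and within $Cn^{-\beta}$ of $\zeta^0$.

In general there is an additional term, linear in $\Delta=S^\dagger-S$. Its mean square is at most $C\|\Delta\|^2$, because $(Y,X)$ has the bounded density $\pi(\lambda+\mu)$ on $[0,1)\times\Omega$. Taking its expectation and using $\partial_tg=g(2\tilde\lambda+\tilde\mu)$ gives

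$$\mathrm{rem}(t)=\Big(1-\frac\pi{\tilde\pi}\Big)\Delta(t)-\tilde S(t)\int_0^t\pi g\Delta\,\{2(\lambda-\tilde\lambda)+\mu-\tilde\mu\}.$$

This proves (a).

(b) The kernel of $\hat L$ is bounded by $C|H|^{-1}$ and vanishes unless $|x_j-x_j'|\le h_j$ for all $j$. The claim follows from the bias–variance decomposition.

(c) Each validation coefficient has variance at most $C/m$, and the final projection reduces the error. By Pythagoras' theorem, the output of any pass has mean squared error at most

$$E\operatorname{dist}^2(S,\mathcal V)+E\|\mathrm{rem}\|^2+C\ell/m .$$

For large $n$, $\mathcal V$ contains a feature $\hat L$ with the true $s$ and $r=1$. By (6), (a) and (b), the successive errors satisfy $e_i\le C\ell^2\kappa^2+Cn^{-2\beta}e_{i-1}$, with $e_0\le1$. Thus $e_{\ell-1}\le C\ell^2\kappa^2$. The remaining claims follow, since $n^{-2\beta}\ell^2\to0$ and $\ell/m=o(\kappa^2)$. $\square$

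**Lemma 5** *The Bayes risk $b_r(\Pi,\mathcal I)$ is nonincreasing in $\mathcal I$. It is continuous under weak convergence of priors supported in a fixed compact subset of $L^2(\Omega;\mathbb E_J)$.*

*Proof* Smaller information is obtained by adding independent noise. For continuity, restrict to estimators with values in a ball containing the compact set. The law of $\mathsf Z$ is Lipschitz in $v$ for total variation, so the risk functions of these estimators are uniformly Lipschitz. $\square$

### 6.3 Proof of Theorem 1.

#### The second inequality.

Fix a configuration at distance less than $\varepsilon$ from $\mathcal F$. Tile $\mathbb R^d$ by boxes $a+H\Omega$. On each box contained in some $\Omega_k$, independently draw $v\sim\Pi_k$ and put

$$S(t|x)=S_*(t|x)+r\kappa\,v(t,H^{-1}(x-a)).$$

Elsewhere put $S=S_*$, and keep $f_*$ and $\mu_*$.

Assumption A3 holds by (4). Each $v$ is Lipschitz by Lemma 3, so the change in $q$ has supremum $O(\kappa)$ and Lipschitz constant $O(1)$. Its Hölder seminorm is then $O(\kappa^{1-\gamma})$. Hence every realization belongs to $\mathcal P$ for large $n$.

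For a continuous $\phi$ on $\Omega\times\mathbb X$, the integral $\int\phi(x,DS(\cdot|x))\,dx$ is a sum of $O(|H|^{-1})$ independent terms of size $O(|H|)$. Its mean converges to the integral of $\phi$ under the profile of the configuration, because $DS_*$ is continuous and the boxes exhaust each $\Omega_k$. So the random law belongs to $\mathcal F^\varepsilon$ with probability tending to one.

All realizations lie in an $L^2$ ball of radius $O(\kappa)$ about $S_*$, and any estimator may be projected on that ball. The minimax risk over $\mathcal F^\varepsilon$ is therefore at least the Bayes risk minus $o(\kappa^2)$.

Given the covariates, the boxes are independent. A box in $\Omega_k$ thus contributes

$$\kappa^2|H|\,r^2\,E_{P_*}\min_{v'}\sum_v\Pi_k(v)\,\mathcal L(v)\,\|v'-v\|^2\tag{7}$$

to the Bayes risk. Here the minimum is over $L^2$, and $\mathcal L(v)=\prod_i(1+\epsilon_{i,v})$. The variable $\epsilon_{i,v}$ is $r\kappa$ times the score of $v(\cdot,H^{-1}(X_i-a))$ if $X_i$ is in the box, and zero otherwise.

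Consider the box containing a fixed $x\in\Omega_k$. The $\epsilon_{i,v}$ are independent over $i$, centred and $O(\kappa)$, and

$$nE\,\epsilon_{1,v}\epsilon_{1,v'}\to r^{2+\nu}\int\langle v(y),\mathcal I_{P_*,x}v'(y)\rangle\,dy .$$

By Lindeberg's theorem and a second-order expansion of the logarithm, the finite vector $(\mathcal L(v))_v$ converges in law to the vector of likelihood ratios of (3). The minimum in (7) is a nonnegative continuous function of this vector. Apply Fatou's lemma to the expectation and then to the integral over $x$. The lower limit of $\kappa^{-2}$ times the Bayes risk is at least the value of the configuration, as required.

#### The first inequality.

The plan is to bound the risk of $\hat S$ along a worst sequence by a Gaussian Bayes risk, and then to build a configuration from pieces of that sequence.

Let $R_0$ be the upper limit on the left. It is finite by (6) and Lemma 4. Choose a subsequence and laws $P_n\in\mathcal F$ whose normalized risks converge to $R_0$. By the Arzelà–Ascoli theorem, we may assume that $(f_n,\mu_n,q_n)$ converges uniformly to some $P_0=(f_0,\mu_0,q_0)$. Write $\Gamma_x=\Gamma_{P_0,x}$.

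The exceptional event of Lemma 4 costs $O(1/n)=o(\kappa^2)$. We may therefore condition, for each $n$, on a nearly worst pilot outside that event. For a sequence of functions $F_n$, and $\mathcal V$ from the last pass, define the seminorm

$$\mathsf d(F_n)=\limsup_n\kappa^{-1}\{E\operatorname{dist}^2(F_n,\mathcal V)\}^{1/2}.$$

Then $R_0^{1/2}\le\mathsf d(S_n)$ along every further subsequence. Every fixed feature eventually belongs to $\mathcal V$. So does every fixed polynomial, by taking $\psi=0$.

Fix a tolerance $\iota>0$. Parameters will be chosen in the order $\theta,J,\chi,\eta,r,n$.

**Step 1: reduction to finitely many time directions.** For a rational $\theta\in(0,1)$ put

$$A=\theta B_J,\qquad w_n=A(S_n-S_\circ).$$

Approximate $(I-A)(S_n-S_\circ)$ by $(I-A)(\hat L-S_\circ)\in\mathcal V$, at a scale $r'$. By (6) and Lemma 4,

$$\mathsf d\big((I-A)(S_n-S_\circ)\big)\le Cr'+Cr'^{-\nu/2}\Big\{\int\operatorname{tr}\big[(I-A)\Gamma_x(I-A)^*\big]dx\Big\}^{1/2}.$$

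The integral tends to zero as $\theta\to1$ and $J\to\infty$, by Lemma 2(a) and dominated convergence. Take $r'$ small, then $\theta$ near 1, then any large $J$. This gives

$$R_0^{1/2}\le\mathsf d(w_n)+\iota .\tag{8}$$

Let $q_n^A=-\partial_t(S_\circ+w_n)$. By Lemma 2(b), it is a convex combination of the constant $1/2$, with weight at least $1-\theta$, and local averages of $q_n$. Also

$$(S_\circ+w_n)(1|x)\ge\tfrac12+\theta\Big\{\tfrac1L-\tfrac12-\tfrac1{2J+2}\Big\}.$$

So for large $J$, the function $S_\circ+w_n$ satisfies the inequalities of A2 with a margin independent of $n$. By Lemma 2 and equicontinuity of the $q_n$, the choice of $\theta$ and $J$ can also ensure

$$\sup_{\xi\in\mathbb X}|A\xi-\xi|_w+\sup_n\|q_n^A-q_n\|_\infty<\varepsilon/2.\tag{9}$$

Let $P_\theta=(f_0,\mu_0,q_\theta)$, where $q_\theta=\theta q_0+(1-\theta)/2$, and put $\mathcal J_x=\theta^{-1/4}\mathcal I_{P_\theta,x}$. Formula (2) gives $\theta\,\mathcal I_{P_\theta,x}\le\mathcal I_{P_0,x}$. Since $\mathcal I_{P_\theta,x}(u)\asymp|u'|^2_{\mathbb H}$, there is an $\eta_0>0$, independent of $J$, such that

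$$\mathcal I_{P',x}\le\mathcal J_{x'}\quad\text{if }|x-x'|\le\eta_0\text{ and }P'\text{ is uniformly within }\eta_0\text{ of }P_\theta.\tag{10}$$

Now fix $J$ so large that, in addition, $\limsup_n\|q^A_n-q_\theta\|_\infty<\eta_0$ and the factor in Lemma 2(c) for $P_\theta$ is at most $\theta^{-1/2}$. For $|x-x'|\le\eta_0$ we get

$$\mathcal J_{x'}(Au)\le\theta^{3/2}\mathcal I_{P_\theta,x}(B_Ju)\le\theta\,\mathcal I_{P_\theta,x}(u)\le\mathcal I_{P_0,x}(u).$$

By Lemma 1(b),

$$\Sigma_x:=A\Gamma_xA^*\le\mathcal J_{x'}^{-1}\quad\text{on }\mathbb E_J,\qquad|x-x'|\le\eta_0.\tag{11}$$

From now on constants may depend on $\theta$ and $J$.

**Step 2: the estimator attains a Bayes risk.** For $r\in\{1,2,4,\dots\}$ and $a+H\Omega\subset\Omega$, define the patch

$$\Phi_n[a]=(r\kappa)^{-1}(I-\mathsf Q_0)\{w_n(a+H\,\cdot)\}.$$

Then $D\Phi_n[a](y)=Dw_n(a+Hy)$. All patches lie in

$$\mathcal K=\{\Phi\in C(\Omega;\mathbb E_J):\mathsf Q_0\Phi=0,\ D\Phi\in\theta\mathcal C\text{ a.e.}\},$$

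which is compact by Lemma 3.

Let $\Lambda_{r,n}$ be the law of $(x,\Phi_n[(I-H)x])$ for uniform $x$. Along a diagonal subsequence, $\Lambda_{r,n}\to\Lambda_r$ weakly for every $r$. For any $y_0$, the points $a(x)$ and $(I-H)x$ are within $o(1)$ of $x$, and their laws are within $o(1)$ in total variation. Hence $(x,\Phi_n[a(x)])$ has the same limit.

Draw $(x,\Phi)\sim\Lambda_r$, and observe $x$ together with

$$d\mathsf Z=\Phi\,dy+r^{-1-\nu/2}\,\Sigma_x^{1/2}dW.$$

For a random function $F$ put $\mathsf n(F)=r\{E\|F-E(F|x,\mathsf Z)\|^2\}^{1/2}$, which is a seminorm. We claim that

$$\mathsf d(w_n)\le\mathsf n(\Phi)+Cr^{-\nu/2}.\tag{12}$$

Let $\mathcal T$ be the set of polynomials $\psi:\Omega\to\mathbb E_J$ with rational coefficients and $\mathsf Q_0\psi=0$. It is a rational vector space, and Legendre expansion shows that it is dense in the kernel of $\mathsf Q_0$. For $\psi\in\mathcal T$, the statistic $\hat z_{J,\theta\psi}(x)$ is the sum of three terms.

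- The first is $\langle\Phi_n[a(x)],\psi\rangle$.
- The second comes from $\mathrm{rem}$. For uniform $x$, its mean square is $O(\kappa^{-2}E\|\mathrm{rem}\|^2)=o(1)$.
- Given $x$ and the earlier folds, the third is a sum of $N$ independent centred variables of size $O(\{n\kappa|H|\}^{-1})=O(\kappa)$.

For $\psi,\psi'\in\mathcal T$, the conditional covariance of the third terms is

$$\frac1{N(r\kappa)^2|H|}\int_\Omega f_n(a+Hy)\,E\big[\langle A\zeta,\psi(y)\rangle\langle A\zeta,\psi'(y)\rangle\,\big|\,X=a+Hy\big]dy+O\big((n\kappa^2)^{-1}\big),$$

where $a=a(x)$. By Lemma 4, its difference from $r^{-2-\nu}\int\langle\psi,\Sigma_x\psi'\rangle\,dy$ tends to zero in probability. Lindeberg's theorem now gives, for any finite family of $\psi$'s,

$$\big(x,\Phi_n[a(x)],(\hat z_{J,\theta\psi}(x))_\psi\big)\ \Rightarrow\ \big(x,\Phi,(\langle\mathsf Z,\psi\rangle)_\psi\big).\tag{13}$$

The function $y\mapsto r^2E|\Phi(y)-E(\Phi(y)|x,\mathsf Z)|_{\mathbb H}^2$ is continuous, and its integral is $\mathsf n(\Phi)^2$. Choose a rational $y_0$ at which it exceeds $\mathsf n(\Phi)^2$ by at most an arbitrarily small amount.

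Given $x$, the component $\mathsf Q_0\mathsf Z$ is independent noise. So $E(\Phi(y_0)|x,\mathsf Z)$ is a function of $x$ and the $\langle\mathsf Z,\psi\rangle$, $\psi\in\mathcal T$. By uniqueness of Fourier transforms, the variables $p(x)\cos\langle\mathsf Z,\psi\rangle$ and $p(x)\sin\langle\mathsf Z,\psi\rangle$ span a dense subspace of the square integrable functions of these variables. Hence the conditional expectation can be approximated in mean square by a finite combination $\mathsf g$ of them, with coefficients in $\mathbb E_J$.

Compare the identity

$$w_n(x)=A(\mathsf LS_n-S_\circ)(x)+r\kappa\,\Phi_n[a(x)](y(x))$$

with the element $A(\hat L-S_\circ)+r\kappa\,\mathsf g(x,\hat z(x))$ of $\mathcal V$. By Lemma 4(b), the first terms differ by at most $\{Cr^{-\nu/2}+o(1)\}\kappa$ in root mean square. For the second terms use (13), the boundedness of $\mathcal K$ and $\mathsf g$, and the fact that $y(x)=y_0$ outside a set of vanishing volume. This proves (12).

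**Step 3: large patches are nearly polynomial.** Let $\varphi$ be smooth, compactly supported in the interior of $\Omega$, and of integral zero. Then $|\hat\varphi(\omega)|\le C_\varphi\min(|\omega|,|\omega|^{-1})$. Also $|H_{2r}\omega|\ge2^{1/\bar s}|H_r\omega|$, where $\bar s=\max_js_j$. So $\sum_r|\hat\varphi(H_r\omega)|^2$ is bounded uniformly in $\omega$ and $n$.

Apply Plancherel's theorem to $Dw_n$, extended by zero, and let $n\to\infty$ in finite sums over $r$. This gives

$$\sum_rE_{\Lambda_r}\Big|\int\varphi\,D\Phi\Big|^2<\infty.\tag{14}$$

The passage to the limit is valid because, by integration by parts, $\Phi\mapsto\int\varphi D\Phi$ is continuous on $\mathcal K$.

Restrict $r$ to a sequence tending to infinity along which $\Lambda_r\to\Lambda_\infty$. By (14), applied to a countable dense family of $\varphi$, the derivative $D\Phi$ is constant in $y$, $\Lambda_\infty$-almost surely.

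Let $\mathsf Q_1$ be the orthogonal projection on the span of the range of $\mathsf Q_0$ and $y_1^{s_1},\dots,y_d^{s_d}$. Put $V=(I-\mathsf Q_1)\Phi$. Then $V=0$ under $\Lambda_\infty$. Consequently $\|V\|_\infty\to0$ in $\Lambda_r$-probability.

**Step 4: cutting off and sorting the patches.** Fix a smooth probability density $\varphi_0$ with compact support in the interior of $\Omega$. Put $\xi(\Phi)=\int\varphi_0D\Phi$, a curve with values in $\theta\mathcal C$.

Let $\chi:\Omega\to[0,1]$ be smooth, zero near $\partial\Omega$, and equal to one on a concentric cube $\Omega'$. The difference $D\Phi-DV$ is constant in $y$, and equals $\xi(\Phi)-\int\varphi_0DV$. Leibniz's rule and Lemma 3 therefore give

$$\big\|D(\chi V)-\chi\{D\Phi-\xi(\Phi)\}\big\|_\infty\le C_\chi\eta^{1/\bar s}\quad\text{if }\|V\|_\infty<\eta\le1.\tag{15}$$

In the Gaussian model of Step 2, $\mathsf Q_1\mathsf Z$ estimates $\mathsf Q_1\Phi$ with error of order $r^{-1-\nu/2}$. A local polynomial estimator with bandwidths $r^{-1/s_j}$ estimates $\Phi(y)$ with bias and standard deviation $O(1/r)$, uniformly in $y$. Their difference $\tilde V$ satisfies

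$$\sup_yE|\tilde V(y)-V(y)|_{\mathbb H}^4\le Cr^{-4}.$$

Writing $\Phi=\mathsf Q_1\Phi+(1-\chi)V+\chi V$, we obtain

$$\mathsf n(\Phi)\le Cr^{-\nu/2}+C|\Omega\setminus\Omega'|^{1/2}+\mathsf n(\chi V).\tag{16}$$

Fix $\chi$ so that the middle term is below $\iota$ and $|\Omega\setminus\Omega'|\operatorname{diam}(\Omega\times\mathbb X)<\varepsilon/8$.

Take a small $\eta\le\eta_0$, to be specified in Step 5 in terms of $\varepsilon,\theta,J,\chi$ only. Take a grid of open cells $C_k$, $k\ge1$, in $\mathbb R^d\times\mathbb E_J^d$, each of diameter at most $\eta$, with the supremum norm on $\mathbb E_J$. Say that $(x,\Phi)$ has *type* $k$ if

$$(x,\xi(\Phi))\in C_k\quad\text{and}\quad\|V\|_\infty<\eta,$$

and type 0 if there is no such $k$. Only finitely many types occur. Choose $\eta$ and the position of the grid so that $\{\|V\|_\infty=\eta\}$ and the cell boundaries are null for $\Lambda_\infty$ and for every $\Lambda_r$.

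Let $p_k$ be the $\Lambda_r$-probability of type $k$. For $k\ge1$ with $p_k>0$, let $\Pi_k$ be the conditional law of $\chi V$. Let $x_k\in\Omega$ be the first coordinate of some point of $C_k$.

By Step 3, $p_0\to0$ as $r\to\infty$. The linear functional $\xi(\Phi)$ is estimated from $\mathsf Z$ with error $O_p(r^{-1-\nu/2})$. Since the cell boundaries are $\Lambda_\infty$-null, there is an estimate $\hat k(x,\mathsf Z)$ of the type with $P(\hat k\ne k)\to0$.

Revealing the type therefore changes little. To see this, let $e=r\chi(V-\tilde V)$, so that $E\|e\|^4\le C$. Let $G(x,\mathsf Z,k)=E(e|x,\mathsf Z,k)$, and let $G_\tau$ be its projection on the ball of radius $\tau$. The estimator $G_\tau(x,\mathsf Z,\hat k)$ of $e$ gives

$$\mathsf n(\chi V)\le\{E\|e-G\|^2\}^{1/2}+C/\tau+2\tau P(\hat k\ne k)^{1/2}.\tag{17}$$

Type 0 contributes at most $Cp_0^{1/2}$ to $E\|e-G\|^2$.

On type $k\ge1$, apply the $L^2$ contraction $\chi(I-\mathsf Q_1)$ to $\mathsf Z$. The result has mean $\chi V$. By (11), its noise covariance is at most that of (3) with information $\mathcal J_{x_k}$. Adding independent Gaussian noise, with covariance depending on $x$, reproduces that experiment exactly. So type $k$ contributes at most $p_kb_r(\Pi_k,\mathcal J_{x_k})$.

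Combine (8), (12), (16) and (17), taking $\tau$ large and then $r$ large. For all sufficiently large $r$ in our sequence,

$$R_0^{1/2}\le\Big\{\sum_{k\ge1}p_k\,b_r(\Pi_k,\mathcal J_{x_k})\Big\}^{1/2}+3\iota.\tag{18}$$

Fix such an $r$, with $p_0\operatorname{diam}(\Omega\times\mathbb X)<\varepsilon/8$.

**Step 5: construction of a configuration.** Take one large $n$ in the subsequence; below, $o(1)$ refers to this choice. Let $P_*$ have the pair $(f_n,\mu_n)$ and the survival function

$$S_*(\cdot|x)=S_\circ+\int\varphi_0(y)\,w_n((I-H)x+Hy)\,dy .$$

Averaging preserves the strict inequalities of A2 and changes $q_n^A$ by $o(1)$. Thus (10) applies to $P_*$. Moreover,

$$\partial_j^{s_j}S_*(\cdot|x)=(1-h_j)^{s_j}\,\xi_j(\Phi_n[(I-H)x]).$$

This is continuous, and it satisfies A3 for large $n$ because $\theta\mathcal C$ lies in the interior of $\mathcal C$.

For $k\ge1$ with $p_k>0$, let $\Omega_k$ be the set of interior points $x$ of $\Omega$ such that $(x,\xi(\Phi_n[(I-H)x]))\in C_k$. These sets are open and disjoint. Define $p_{k,n}$ and $\Pi_{k,n}$ like $p_k$ and $\Pi_k$, but under $\Lambda_{r,n}$. Then $|\Omega_k|\ge p_{k,n}\to p_k$, and $\Pi_{k,n}\to\Pi_k$ weakly.

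*Admissibility.* Let $x\in\Omega_k$, and let $v=\chi V$ come from a patch $\Phi$ of type $k$. By (15), uniformly in $t$ and almost all $y$,

$$DS_*(\cdot|x)+Dv(y)=\chi(y)D\Phi(y)+\{1-\chi(y)\}\xi(\Phi)+O(C_\chi\eta^{1/\bar s})+o(1).\tag{19}$$

The first two terms form a convex combination of points of $\theta\mathcal C$. Choose $\eta$ so that the $O$-term is below $\varepsilon/16$ and below half the distance from $\theta\mathcal C$ to the complement of $\mathcal C$, and so that $\eta<\varepsilon/16$. Then (4) holds.

*Profile.* Draw $x'$ and $y$ independently and uniformly, and let $\Phi=\Phi_n[(I-H)x']$. If $(x',\Phi)$ has a type $k\ge1$ with $p_k>0$, put $v=\chi V$ and draw $x$ uniformly from $\Omega_k$. Since $p_{k,n}\le|\Omega_k|$, this extends to a coupling with the profile of the configuration. The remaining event has probability $p_0+o(1)$.

Outside that event $|x-x'|\le\eta$. For $y\in\Omega'$, the main term in (19) is $A\,DS_n(\cdot|x'')$, where $x''=(I-H)x'+Hy$. The point $x''$ is within $o(1)$ of $x'$, and its law is within $o(1)$ of the uniform law in total variation. Together with (9), this bounds the distance between the configuration and $P_n\in\mathcal F$ by $7\varepsilon/8+o(1)<\varepsilon$.

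*Value.* By (10) and Lemma 5, the value is at least $\sum_kp_{k,n}b_r(\Pi_{k,n},\mathcal J_{x_k})$. As $n\to\infty$, this tends to the sum in (18).

Finally, replace each $\Pi_{k,n}$ by the empirical law of a large sample from it. This preserves (4). By the law of large numbers and Lemma 5, it changes the profile and the last bound by arbitrarily little. We have obtained configurations in the sense of Section 2.3, and (18) gives

$$R_0^{1/2}\le R(\mathcal F,\varepsilon)^{1/2}+3\iota.$$

Since $\iota$ is arbitrary, the proof is complete. $\square$

### 6.4 Proof of Theorem 2.

(a) Apply Theorem 1 with $\mathcal F=\mathcal P$ and $\varepsilon$ larger than the diameter of the set of profiles. This gives both limits. The configuration with $S_*=S_\circ$ and a prior on $\pm v$, for a small smooth $v\ne0$, has positive value.

For the upper bound in (5), consider any configuration. Since $Dv$ has mean zero in $y$, (4) implies $\|Dv\|^2\le M^2$. Lemma 1(a) gives

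$$\operatorname{tr}\big\{(\mathcal I_{P_*,x}|_{\mathbb E_J})^{-1}\big\}\le\operatorname{tr}\Gamma_{P_*,x}.$$

In (3), extend $v$ and $\mathsf Z$ by zero and convolve with Pinsker's kernel, whose Fourier transform is $(1-\tau|\omega|_s/r)_+$. By Plancherel's theorem, the squared bias is at most $M^2\tau^2/r^2$. The variance integrated over $\Omega$ is at most $r^{-2}I_s\tau^{-\nu}\operatorname{tr}\Gamma_{P_*,x}$. Multiply by $r^2$, minimize over $\tau$ and integrate over $x$.

(b) Let $\overline R(\alpha)$ be the upper limit of the normalized maximal risk of $\hat S$ on $\{\mathcal G\le\alpha\}$. Let $\underline R(\alpha)$ be the lower limit of the normalized minimax risk there. For $\alpha'>\alpha$, uniform continuity gives $\{\mathcal G\le\alpha\}^\varepsilon\subset\{\mathcal G\le\alpha'\}$ for some $\varepsilon>0$. By Theorem 1,

$$\underline R(\alpha)\le\overline R(\alpha)\le\underline R(\alpha').$$

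The bounded monotone function $\underline R$ has at most countably many discontinuities. At every other $\alpha$ the claim follows.

(c) Run Steps 1 and 2 with $P_n=P$, so that $w_n=w$ is fixed. If $\int\varphi=0$, continuity of translations gives $\int\varphi(y)Dw(a+Hy)\,dy\to0$ in $L^2(da)$. As in Step 3, it follows that $V=0$, now under every $\Lambda_r$. Hence $\mathsf n(\Phi)\le Cr^{-\nu/2}$. Let $r\to\infty$ in (12) and $\iota\to0$ in (8). $\square$

### 6.5 Proof of Theorem 3.

It suffices to treat subsequences on which the maximal risk is at most $(R^*+1)\kappa^2$. Let $\psi(t,y)=t\,\partial_1^{s_1}\varphi(y)$, where $\varphi$ is smooth with compact support in the interior of $\Omega$ and $\|\psi\|=1$. For a scale $r$, pack $\Omega$ with $k_n\sim|H|^{-1}$ boxes $a_b+H\Omega$. The functions

$$\psi_b(t,x)=|H|^{-1/2}\psi(t,H^{-1}(x-a_b))$$

are orthonormal. Integration by parts and A3 give

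$$|\langle S,\psi_b\rangle|\le Cr\kappa|H|^{1/2}=C_rn^{-1/2}\quad\text{on }\mathcal P.\tag{20}$$

Let $P_\circ$ be the law with survival function $S_\circ$. As in Section 6.3, all functions $S_\circ+c_0r\kappa|H|^{1/2}\sum_b\pm\psi_b$ belong to the model for large $n$, with $c_0>0$ independent of $r$. The mean of $\check S$ is affine in $S$. Put

$$\alpha_b=nE_{P_\circ}\big[\langle g_n,\psi_b\rangle\,\mathrm{sc}_{\psi_b(\cdot,X)}\big].$$

Averaging the squared bias over the signs gives

$$c_0^2r^2\kappa^2|H|\sum_b(1-\alpha_b)^2\le(R^*+1)\kappa^2 .$$

Fix $r$, depending only on $\mathcal P$, so large that this forces $\alpha_b\ge1/2$ for at least half of the boxes.

The scores are centred and have bounded second moments. For these boxes the Cauchy–Schwarz inequality therefore gives $\operatorname{Var}_{P_\circ}\langle\check S,\psi_b\rangle\ge c_1/n$. For one observation, $dP/dP_\circ\ge\min(2q_-,1/L)$. Hence

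$$\operatorname{Var}_P\langle\check S,\psi_b\rangle\ge c_2/n\quad\text{for every }P\in\mathcal P.$$

The summands are $o(n^{-1/2})$. By the Berry–Esseen theorem, whatever the mean,

$$P\big\{|\langle\check S,\psi_b\rangle|\ge(C_r+1)n^{-1/2}\big\}\ge c_3>0$$

for large $n$, uniformly over $\mathcal P$ and over these boxes.

Now truncate each coefficient $\langle\check S,\psi_b\rangle$ to the interval given by (20), leaving the orthogonal complement unchanged. No truncation increases the loss, and each of the events above reduces it by at least $1/n$. At every $P\in\mathcal P$, the risk thus falls by at least

$$c_3k_n/(2n)\sim\tfrac12c_3r^{-\nu}\kappa^2 .$$

By Theorem 2(a), the truncated estimator still has maximal risk at least $\{R^*-o(1)\}\kappa^2$. The theorem follows with $c=\min(1,c_3r^{-\nu}/2)$. $\square$

## References

- Bagkavos D, Guillen M, Nielsen JP (2024) Nonparametric conditional survival function estimation and plug-in bandwidth selection with multiple covariates. *TEST* 33:1225–1257.
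- Beran R (1981) Nonparametric regression with randomly censored survival data. Technical report, University of California, Berkeley.
- Bladt M, Henzi A, van den Heuvel B, Ziegel J (2026) Survival isotonic distributional regression. arXiv:2608.02914.
- Brown LD, Low MG, Zhao LH (1997) Superefficiency in nonparametric function estimation. *Ann Statist* 25:2607–2625.
- Dabrowska DM (1987) Non-parametric regression with censored survival time data. *Scand J Statist* 14:181–197.
- Donoho DL, Johnstone IM (1998) Minimax estimation via wavelet shrinkage. *Ann Statist* 26:879–921.
- Donoho DL, Liu RC, MacGibbon B (1990) Minimax risk over hyperrectangles, and implications. *Ann Statist* 18:1416–1437.
- Dorronsoro JR (1985) A characterization of potential spaces. *Proc Amer Math Soc* 95:21–31.
- Efromovich S (2007) Conditional density estimation in a regression setting. *Ann Statist* 35:2504–2535.
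- Efromovich S (2024) Conditional hazard rate estimation for right censored data. *Bernoulli* 30:2423–2449.
- Kinderlehrer D, Pedregal P (1991) Characterizations of Young measures generated by gradients. *Arch Ration Mech Anal* 115:329–365.
- Kunkel L, Trabs M, Gneiting T (2026) Minimax theory for distributional regression under a general class of multivariate scoring rules. arXiv:2612.00385.
- Matsuda T (2022) Adapting to general quadratic loss via singular value shrinkage. arXiv:2205.13840.
- Peláez R, Cao R, Vilar JM (2022) Nonparametric estimation of the conditional survival function with double smoothing. *J Nonparametr Stat* 34:1063–1090.
- Pinsker MS (1980) Optimal filtering of square-integrable signals in Gaussian noise. *Probl Inf Transm* 16:120–133.
- Rigollet P, Tsybakov AB (2007) Linear and convex aggregation of density estimators. *Math Methods Statist* 16:260–280.
- Robbins H (1951) Asymptotically subminimax solutions of compound statistical decision problems. *Proc Second Berkeley Symp Math Statist Probab*, 131–148.
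- Robins JM, Rotnitzky A (1992) Recovery of information and adjustment for dependent censoring using surrogate markers. In: *AIDS Epidemiology*, Birkhäuser, 297–331.
- Rubin D, van der Laan MJ (2007) A doubly robust censoring unbiased transformation. *Int J Biostat* 3(1).
- Sacks J, Strawderman W (1982) Improvements on linear minimax estimates. In: *Statistical Decision Theory and Related Topics III*, vol 2, Academic Press, 287–304.
- Weissman T, Ordentlich E, Seroussi G, Verdú S, Weinberger MJ (2005) Universal discrete denoising: known channel. *IEEE Trans Inf Theory* 51:5–28.
- Zhang C-H (2005) General empirical Bayes wavelet methods and exactly adaptive minimax estimation. *Ann Statist* 33:54–100.
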